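\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}

\title[Strongly Monotone Inclusions in Reflexive Banach Spaces]
{Linear Convergence and Complexity of Splitting Methods for Strongly Monotone Inclusions in Reflexive Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Bregman resolvent; linear convergence; lower complexity bound; method of continuity; monotone inclusion; reflexive Banach space}
\subjclass[2020]{47H05; 47J25; 46B20; 65J15; 90C60}

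\begin{abstract}
We study the problem of finding a zero of the sum of a monotone $L$-Lipschitz operator and a maximal $\tau$-strongly monotone operator. We give a splitting method, with one forward evaluation and one Bregman resolvent per iteration, that converges linearly in every real reflexive Banach space. It needs no uniform convexity or uniform smoothness, and it reaches accuracy $\varepsilon$ in $e^{O(\kappa)}\log(1/\varepsilon)$ iterations, where $\kappa=L/\tau$. A second method has a cost polynomial in $\kappa$ in each superreflexive space. In general a polynomial cost is impossible: there is a separable reflexive space in which every deterministic method needs $e^{\Omega(\sqrt{\kappa})}\log(1/\varepsilon)$ forward evaluations, whichever resolvents it uses. For methods that do not depend on the norm, the optimal cost is $e^{\Theta(\kappa)}\log(1/\varepsilon)$. We also determine the rate of the Bregman forward-reflected-backward method, which can be uniformly linear only in spaces isomorphic to Hilbert spaces.
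\end{abstract}

\maketitle

\section{Introduction}\label{Se1}

Throughout, $\X$ is a real reflexive Banach space with dual $\X^*$. Given a monotone $L$-Lipschitz operator $\A:\X\to\X^*$ and a maximal monotone operator $\B:\X\to2^{\X^*}$, consider the monotone inclusion problem
\begin{equation}\label{MIP}
\text{find } z\in\X \text{ such that } 0\in(\A+\B)z.
\end{equation}
We treat the case in which $\B$ is $\tau$-strongly monotone, and we call $\kappa=L/\tau$ the condition number. A splitting method uses $\A$ through its values and $\B$ through its resolvents. In a Hilbert space, the forward-reflected-backward (FRB) method of Malitsky and Tam \cite{MT} solves \eqref{MIP} to accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. We ask what remains of this fact in Banach spaces.

Splitting methods in Banach spaces were studied by Shehu \cite{Shehu} and by B\`ui and Combettes \cite{BC}, among others. Izuchukwu, Reich and Shehu \cite{IRS} introduced the Bregman FRB method
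\begin{equation}\label{FRB}
v_{n+1}=\Res^g_{\mu\B}\Big(\nabla g^*\big(\nabla g(v_n)-\mu(2\A v_n-\A v_{n-1})\big)\Big),\qquad n\ge1,
\end{equation}
where $\Res^g_{\mu\B}=(\nabla g+\mu\B)^{-1}\circ\nabla g$. They proved that it converges strongly under strong monotonicity \cite[Theorem 4.13]{IRS}, but gave no rate for $\|v_n-z\|$. They also require $g$ to be strongly convex, and this forces $\X$ to be superreflexive (see \cite{BGHV,GR}).

More recently, Huang, Peng and Tang \cite{HPT} obtained a linear rate for FRB in $2$-uniformly convex and uniformly smooth spaces, with $g=\frac12\|\cdot\|^2$. To do so, they replaced strong monotonicity with the condition
\begin{equation}\label{rel}
\langle b-b',x-x'\rangle\ge\tau\langle\nabla g(x)-\nabla g(x'),x-x'\rangle,\qquad b\in\B x,\ b'\in\B x'.
\end{equation}
They showed that the two notions agree only in spaces isomorphic to Hilbert spaces. The linear rate for mirror-prox in \cite{CST} rests on a relative condition of the same kind. Restarted methods such as that of \cite{SGD} avoid \eqref{rel}, but they need a strongly convex $g$ that is recentred at every restart, and hence a new resolvent each time. As far as we know, no linear rate has been available for \eqref{MIP} with the resolvents of a fixed $g$, even in $L^p$ with $p\ne2$. Nor do we know of such a rate in a general reflexive space, for any kind of resolvent.

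In this paper we prove the following results.
\begin{enumerate}
\item[(1)] In \emph{every} reflexive space, a single-loop method with one value of $\A$ and one Bregman resolvent per iteration converges linearly. Its cost is $e^{O(\kappa)}\log(1/\varepsilon)$, with absolute constants (Theorem \ref{T1}).
\item[(2)] In every superreflexive space the cost can be made polynomial in $\kappa$ (Theorem \ref{T2}). This covers all the spaces to which \cite{IRS,HPT} apply.
\item[(3)] There is a separable reflexive space in which \emph{every} deterministic method needs $e^{\Omega(\sqrt\kappa)}\log(1/\varepsilon)$ values of $\A$ for small $\varepsilon$. This holds even for affine problems, and even if $g$ may be changed at each step (Theorem \ref{T3}).
\item[(4)] Among methods that do not depend on the norm, the order $e^{\Theta(\kappa)}$ is optimal (Theorem \ref{T4}).
\item[(5)] The rate of \eqref{FRB} is determined exactly by the smoothness of $g$. It can be uniformly linear only if $\X$ is isomorphic to a Hilbert space (Theorem \ref{T5}).
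\end{enumerate}
Thus linear convergence does not depend on the geometry of the space, while polynomial dependence on the condition number does.

The starting point for (1) is the classical method of continuity, which passes from $\B$ to $\A+\B$ through the operators $\B+t\A$. Its usual constructive form, found for instance in \cite{Gap}, nests one Picard iteration inside another for each increment of $t$. Implemented directly, this costs a power of $\log(1/\varepsilon)$ that grows with $\kappa$. We replace the nested loops by $O(\kappa)$ moving averages with geometrically spaced time scales, all updated at once.

Section \ref{Se2} collects the tools, and Section \ref{Se3} states the two methods. The upper and lower bounds are proved in Section \ref{Se4}. Section \ref{Se5} applies the first method to equations without monotonicity, and Section \ref{Se6} describes what remains open.

\section{Preliminaries}\label{Se2}

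The operator $\B$ is \emph{$\tau$-strongly monotone} if $\langle b-b',x-x'\rangle\ge\tau\|x-x'\|^2$ whenever $b\in\B x$ and $b'\in\B x'$. If $\A$ is monotone, then $\B+t\A$ has the same property for $t\ge0$. Consequently,
\begin{equation}\label{cont}
\tau\|x-x'\|\le\|(b+t\A x)-(b'+t\A x')\|,\qquad b\in\B x,\ b'\in\B x',\ 0\le t\le1.
\end{equation}

By a \emph{kernel} we mean a strictly convex, G\^ateaux differentiable function $g:\X\to\R$ that is bounded on bounded sets and satisfies $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Its gradient is bounded on bounded sets and is a bijection onto $\X^*$, with inverse $\nabla g^*$. We write $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. Every reflexive space has a kernel, namely the square of an equivalent smooth and strictly convex norm \cite{Asp}.

The first lemma is a standard consequence of Rockafellar's sum theorem and the surjectivity of coercive maximal monotone operators.

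\begin{lemma}[see \cite{Barbu,Rock}]\label{Lsur}
Let $\B$ be maximal monotone and $\tau$-strongly monotone, and let $\mathcal M:\X\to\X^*$ be monotone and hemicontinuous. Then $(\mathcal M+\B)^{-1}$ is single-valued, defined on all of $\X^*$, and $\tau^{-1}$-Lipschitz.
\end{lemma}

We write $T=\B^{-1}$. A single Bregman resolvent approximates $T$ to any prescribed accuracy.

\begin{lemma}\label{Linv}
Let $\B$ be as in Lemma \ref{Lsur}, let $b_0\in\B v_0$, and let $g$ be a kernel. Given $u\in\X^*$ and $\eta>0$, choose $\mu>0$ with
\[
\mu\tau\eta\ge\sup\{\|\nabla g(x)\|:\ \tau\|x-v_0\|\le\|u-b_0\|\},
\]
and put $T_\eta u:=\Res^g_{\mu\B}(\nabla g^*(\mu u))$. Then $\|T_\eta u-Tu\|\le\eta$.
\end{lemma}

\begin{proof}
The $\tau^{-1}$-Lipschitz map $(\mu^{-1}\nabla g+\B)^{-1}$ sends $u$ to $T_\eta u$, and it sends $u+\mu^{-1}\nabla g(Tu)$ to $Tu$. Since $\tau\|Tu-v_0\|\le\|u-b_0\|$, the claim follows.
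\end{proof}

\begin{lemma}[Pisier \cite{Pis}, Xu \cite{Xu}]\label{Lpis}
Let $\X$ be superreflexive. There are $r,q\ge2$, $C_0>0$ and a continuous convex function $\varphi$ on $\X$ such that
\[
0\le\varphi(x)\le C_0\|x\|^r,\qquad
\varphi(y)\ge\varphi(x)+\langle x^*,y-x\rangle+\|y-x\|^r
\]
for all $x,y\in\X$ and $x^*\in\partial\varphi(x)$. There is also a function $\psi$ on $\X^*$ with the same properties and with $q$ in place of $r$.
\end{lemma}

One takes multiples of powers of equivalent norms whose moduli of convexity have power types $r$ and $q$. For $L^p$ one may take $r=\max\{2,p\}$ and $q=\max\{2,p/(p-1)\}$.

\begin{lemma}[see Kwapie\'n \cite{Kw}]\label{Lkw}
Let $a,b>0$. If every finite-dimensional subspace of $\X$ carries a quadratic form $Q$ with $a\|x\|^2\le Q(x)\le b\|x\|^2$, then $\X$ is isomorphic to a Hilbert space.
\end{lemma}

\section{Proposed Methods}\label{Se3}

\begin{ass}\label{ass}
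The space $\X$ is real and reflexive, $g$ is a kernel on $\X$, and:
\begin{itemize}
\item[(a)] $\B:\X\to2^{\X^*}$ is maximal monotone and $\tau$-strongly monotone;
\item[(b)] $\A:\X\to\X^*$ is monotone and $L$-Lipschitz, where $L\ge\tau$.
\end{itemize}
\end{ass}

The condition $L\ge\tau$ can always be met by enlarging $L$. By Lemma \ref{Lsur}, Problem \eqref{MIP} has a unique solution $z$. Both methods start from a pair $(v_0,b_0)$ with $b_0\in\B v_0$, which any one resolvent evaluation provides. We put
\[
\kappa=L/\tau,\qquad R=\|\A v_0+b_0\|.
\]
By \eqref{cont}, $\|v_0-z\|\le R/\tau$, so we may assume $R>0$. We say that $v$ \emph{has accuracy $\varepsilon$} if $\|v-z\|\le\varepsilon R/\tau$. The symbol $T_\eta$ denotes the resolvent step of Lemma \ref{Linv}.

The first method applies in every reflexive space.

\begin{alg}\label{A1}
Put
\[
m=\lceil8\kappa\rceil,\qquad \lambda=\big(1-\tfrac12\,4^{-m}\big)^{1/2},\qquad
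\eta_n=\frac{R\lambda^n}{2(\kappa+1)L},
\]
and let $w_0^1=\dots=w_0^m=-b_0$. For $n\ge0$, compute
\begin{align*}
w^i_{n+1}&=w^i_n+4^{-i}(\A v_n-w^i_n),\qquad i=1,\dots,m,\\
v_{n+1}&=T_{\eta_{n+1}}\Big(-\frac1m\sum_{i=1}^m w^i_{n+1}\Big).
\end{align*}
\end{alg}

The second method is for superreflexive spaces. With the data of Lemma \ref{Lpis}, let $\Phi(\xi,\zeta)=\varphi(\xi)+\psi(\zeta)$ on $\X\times\X^*$, and put
\[
C_1=192(C_0+1),\quad
K=\big\lceil\max\{(C_1\kappa)^{r/2},(C_1\kappa^2)^{q/2}\}\big\rceil,\quad
s=\frac{\min\{K^{2/r},\kappa^{-1}K^{2/q}\}}{4K}.
\]

\begin{alg}\label{A2}
Given $v_k$, put $\rho=2^{-k}R/\tau$ and compute $v_{k+1}$ as follows. Start from $h_0=(\xi_0,\zeta_0)=0\in\X\times\X^*$ and $\omega_0=0\in\X^*\times\X$. For $n=0,\dots,K$, let
\begin{align*}
x_n&=v_k+\rho\xi_n,\qquad u_n=-\A v_k+L\rho\zeta_n,\qquad y_n=T_{\rho/(3K)}u_n,\\
F_n&=\Big(\frac{\A x_n+u_n}{L\rho},\ \frac{y_n-x_n}{\rho}\Big),\qquad
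\omega_{n+1}=\omega_n-s(2F_n-F_{n-1}),\\
h_{n+1}&=(\xi_{n+1},\zeta_{n+1})=\operatorname*{argmin}_h\ \{\Phi(h)-\langle\omega_{n+1},h\rangle\},
\end{align*}
where $F_{-1}=F_0$. Then set $v_{k+1}=\frac1K\sum_{n=1}^Ky_n$.
\end{alg}

\begin{remark}\label{Rem}\leavevmode
\begin{itemize}
\item[(i)] Each step of either method uses one value of $\A$ and one resolvent of the fixed kernel $g$. Unlike in \eqref{FRB}, the resolvent parameters tend to infinity.
\item[(ii)] If $T$ is available, it may replace $T_\eta$, and all the estimates remain valid. Algorithm \ref{A1} then involves neither $g$ nor the norm, but only the number $\kappa$.
\item[(iii)] Algorithm \ref{A2} combines known ingredients: the reflected step of \cite{MT,IRS}, a primal-dual formulation as in \cite{BAC}, and restarts as in \cite{SGD}. The point is that $\B$ enters only through the Lipschitz map $T$, so recentring does not change the resolvent. The minimization step involves neither $\A$ nor $\B$, and in $L^p$ it is explicit.
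\item[(iv)] The paper \cite{IRS} also allows $\A$, instead of $\B$, to be strongly monotone. This is possible only if $\X$ is isomorphic to a Hilbert space. Indeed, the compression of $\A$ to a finite-dimensional subspace is differentiable somewhere, and its derivative gives a quadratic form as in Lemma \ref{Lkw}.
\end{itemize}
\end{remark}

\section{Convergence Results}\label{Se4}

\subsection{Linear Convergence}

We begin with Algorithm \ref{A1}. Over a time lag $k$, the averages with $4^i\le k$ stay close to $\A v_n$, while the others hardly move. At that lag the method therefore behaves as if it inverted $\B+t\A$, where $t$ is the proportion of fast averages. This suggests using \eqref{cont} with a different $t$ for each lag.

\begin{lemma}\label{Lkey}
Under Assumption \ref{ass}, the iterates of Algorithm \ref{A1} satisfy
\[
\|\A v_n-w_n^i\|\le17R\,2^i\lambda^n,\qquad n\ge0,\ 1\le i\le m.
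\]
\end{lemma}

\begin{proof}
Write $a_n=\A v_n$, $d_n^i=a_n-w_n^i$, $u_n=-\frac1m\sum_iw_n^i$ and $y_n=Tu_n$. Then $\|v_n-y_n\|\le\eta_n$. This includes $n=0$, because $u_0=b_0$. Fix $N$ and put
\[
M=\max\{2^{-i}\lambda^{-n}\|d_n^i\|:\ 0\le n\le N,\ 1\le i\le m\}.
\]

Let $0\le j<n\le N$ and $k=n-j$. We apply \eqref{cont} to $y_n$ and $y_j$, and use $\|a_n-\A y_n\|+\|a_j-\A y_j\|\le2L\eta_j$. For every $t\in[0,1]$ this gives
\begin{equation}\label{e1}
\|a_n-a_j\|\le\kappa\|(u_n+ta_n)-(u_j+ta_j)\|+2(\kappa+1)L\eta_j.
\end{equation}
The last term equals $R\lambda^j$. Let $l$ be the largest integer in $\{0,\dots,m\}$ with $4^l\le k$, and take $t=l/m$. Since $m(u_n+ta_n)=\sum_{i\le l}d_n^i-\sum_{i>l}w_n^i$, we have
\[
m\big[(u_n+ta_n)-(u_j+ta_j)\big]
=\sum_{i=1}^{l}(d_n^i-d_j^i)-\sum_{i=l+1}^m4^{-i}\sum_{\nu=j}^{n-1}d_\nu^i.
\]
The first sum has norm at most $4\cdot2^lM\lambda^j$. The second has norm at most $k2^{-l}M\lambda^j$, and it is empty if $l=m$. If $l<m$, then $c=2^l/\sqrt k$ lies in $(\frac12,1]$, so $4c+1/c\le5$. In both cases the total is at most $5\sqrt k\,M\lambda^j$. Since $m\ge8\kappa$, inequality \eqref{e1} yields
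\begin{equation}\label{e2}
\|a_n-a_{n-k}\|\le\big(\tfrac58M+R\big)\sqrt k\,\lambda^{n-k}.
\end{equation}
Put $a_j=a_0$ for $j<0$. The right-hand side of \eqref{e2} increases with $k$, so \eqref{e2} holds for all $k\ge1$ and $0\le n\le N$.

Now fix $i$ and put $\pi_k=4^{-i}(1-4^{-i})^{k-1}$. Solving the recursion for $w_n^i$ gives
\[
d_n^i=\sum_{k\ge1}\pi_k(a_n-a_{n-k})+(1-4^{-i})^n(a_0+b_0).
\]
Moreover,
\[
\sum_{k\ge1}k\pi_k=4^i,\qquad
\sum_{k\ge1}\pi_k\lambda^{-2k}=\frac{4^{-i}}{\lambda^2-1+4^{-i}}\le2,\qquad 1-4^{-i}\le\lambda.
\]
By \eqref{e2} and the Cauchy--Schwarz inequality,
\[
\|d_n^i\|\le\sqrt2\,\big(\tfrac58M+R\big)2^i\lambda^n+R\lambda^n.
\]
Hence $M\le\frac{5\sqrt2}{8}M+(\sqrt2+\frac12)R$, which gives $M\le17R$. As $N$ is arbitrary, the lemma follows.
\end{proof}

\begin{theorem}\label{T1}
Under Assumption \ref{ass}, the iterates of Algorithm \ref{A1} satisfy
\begin{equation}\label{rate1}
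\|v_n-z\|\le5\cdot2^m\,\frac R\tau\,\lambda^n,\qquad n\ge0.
\end{equation}
In particular, $v_n$ has accuracy $\varepsilon$ as soon as $n\ge4^{m+1}\log(5\cdot2^m/\varepsilon)$, where $m=\lceil8\kappa\rceil$.
\end{theorem}

\begin{proof}
We keep the notation of the preceding proof. Since $m\ge8$, Lemma \ref{Lkey} gives
\begin{equation}\label{e3}
\|u_n+a_n\|\le\frac1m\sum_{i=1}^m\|d_n^i\|\le\frac{17}4\,2^mR\lambda^n.
\end{equation}
By \eqref{cont} with $t=1$, we have $\tau\|y_n-z\|\le\|u_n+a_n\|+L\eta_n$. Therefore
\[
\|v_n-z\|\le\tau^{-1}\|u_n+a_n\|+(\kappa+1)\eta_n.
\]
The last term is at most $R\lambda^n/(2\tau)$, which proves \eqref{rate1}. The iteration count follows from $\lambda\le\exp(-4^{-m-1})$.
\end{proof}

Next we analyse Algorithm \ref{A2}.

\begin{theorem}\label{T2}
Let Assumption \ref{ass} hold and let $\X$ be superreflexive. Then Algorithm \ref{A2} satisfies $\|v_k-z\|\le2^{-k}R/\tau$ for all $k$. It reaches accuracy $\varepsilon\le\frac12$ with
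\[
O\big((\kappa^{r/2}+\kappa^{q})\log(1/\varepsilon)\big)
\]
values of $\A$ and resolvents, where the implied constant depends only on $r$, $q$ and $C_0$.
\end{theorem}

\begin{proof}
Suppose that $\|v_k-z\|\le\rho$. We show that $\|v_{k+1}-z\|\le\rho/2$. For $h=(\xi,\zeta)$ put $x=v_k+\rho\xi$, $u=-\A v_k+L\rho\zeta$ and
\[
Fh=\Big(\frac{\A x+u}{L\rho},\frac{Tu-x}{\rho}\Big),\qquad [h]^2=\|\xi\|^2+\kappa\|\zeta\|^2.
\]
Let $\bar h=(\bar\xi,\bar\zeta)$ correspond to $(x,u)=(z,-\A z)$. Then $\|\bar\xi\|\le1$ and $\|\bar\zeta\|\le1$. Expanding the pairing gives
\begin{equation}\label{f1}
\langle Fh,h-\bar h\rangle
=\frac{\langle\A x-\A z,x-z\rangle+\langle u+\A z,Tu-z\rangle}{L\rho^2}
\ge\frac{\|Tu-z\|^2}{\kappa\rho^2}.
\end{equation}
The two components of $Fh-Fh'$ have norms at most $\|\xi-\xi'\|+\|\zeta-\zeta'\|$ and $\|\xi-\xi'\|+\kappa\|\zeta-\zeta'\|$. Since $\kappa\ge1$,
\begin{equation}\label{f2}
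|\langle Fh-Fh',h''\rangle|\le2[h-h']\,[h'']\le[h-h']^2+[h'']^2.
\end{equation}
For $t\ge0$ we have $K^{2/r-1}t^2\le t^r+1/K$, as one sees by comparing $t^r$ with $1/K$. The same holds with $q$ in place of $r$. Hence
\begin{equation}\label{f3}
4s[h]^2\le\|\xi\|^r+\|\zeta\|^q+2/K.
\end{equation}

Note that $\omega_n\in\partial\Phi(h_n)$, and put
\begin{align*}
D_n&=\Phi(\bar h)-\Phi(h_n)-\langle\omega_n,\bar h-h_n\rangle,\\
E_n&=\Phi(h_{n+1})-\Phi(h_n)-\langle\omega_n,h_{n+1}-h_n\rangle.
\end{align*}
Then $D_0\le2C_0$, and the three point identity reads
\begin{equation}\label{f4}
D_{n+1}=D_n-E_n-s\langle2F_n-F_{n-1},h_{n+1}-\bar h\rangle.
\end{equation}
Let $h_{-1}=h_0$ and $G_n=Fh_n-Fh_{n-1}$. By Lemma \ref{Linv},
\[
2F_n-F_{n-1}=Fh_{n+1}-G_{n+1}+G_n+(0,e_n),\qquad\|e_n\|\le1/K.
\]
Let $\bar D=\max_{1\le j\le K}D_j$. For $1\le j\le K$, Lemma \ref{Lpis} gives $\|\zeta_j-\bar\zeta\|\le1+\bar D$. Also $s\le\frac14$. Summing \eqref{f4} and then using \eqref{f2}, we obtain for $1\le n\le K$
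\begin{align*}
D_n+\sum_{j<n}E_j&+s\sum_{j=1}^n\langle Fh_j,h_j-\bar h\rangle\\
&\le D_0+s\langle G_n,h_n-\bar h\rangle-s\sum_{j<n}\langle G_j,h_{j+1}-h_j\rangle+\frac{1+\bar D}4\\
&\le D_0+s[h_n-\bar h]^2+2s\sum_{j<n}[h_{j+1}-h_j]^2+\frac{1+\bar D}4.
\end{align*}
By \eqref{f3} and Lemma \ref{Lpis}, we have $s[h_n-\bar h]^2\le\frac14D_n+\frac1{2K}$ and $2s[h_{j+1}-h_j]^2\le\frac12E_j+\frac1K$. Thus
\[
\tfrac34D_n+s\sum_{j=1}^n\langle Fh_j,h_j-\bar h\rangle\le2(C_0+1)+\tfrac14\bar D.
\]
The sum is nonnegative by \eqref{f1}, so $\bar D\le4(C_0+1)$. We now take $n=K$ and use \eqref{f1} together with $sK\ge C_1\kappa/4$ to get
\[
\frac1K\sum_{j=1}^K\|Tu_j-z\|^2\le\frac{3(C_0+1)\kappa\rho^2}{sK}\le\frac{\rho^2}{16}.
\]
Hence $\|v_{k+1}-z\|\le\rho/4+\rho/(3K)\le\rho/2$. Each stage uses $K+1$ evaluations of each kind, and the theorem follows.
\end{proof}

\subsection{Lower Bounds}

By a \emph{method with $n$ forward steps} we mean a deterministic rule that receives $L$, $\tau$ and $(v_0,b_0)$, asks a bounded number of questions, and then returns a point of $\X$. Each question may depend in any way on the earlier answers. At most $n$ questions ask for a value $\A x$. The others ask for a point $(\mathcal M+\B)^{-1}u$, where $u\in\X^*$ and the monotone hemicontinuous operator $\mathcal M$ are chosen freely each time. This includes $\B^{-1}$, the metric resolvents of smooth norms, and the Bregman resolvents of all kernels. The bound on the number of these questions is arbitrary.

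We first build a model problem. Fix an integer $m\ge1$. For finitely supported real sequences on $\mathbb Z$, put $(\Delta_lx)_k=x_k-x_{k-l}$ and
\[
|x|^2=2^{-m}\|x\|_2^2+\sum_{i=0}^{m-1}2^{-i-1}\|\Delta_{2^i}x\|_2^2.
\]
This is a Hilbertian norm, and $2^{-m/2}\|x\|_2\le|x|\le2\|x\|_2$. Let $P_k$ set all coordinates of index greater than $k$ to zero.

\begin{lemma}\label{Lest}
For all finitely supported $x,y$ and all $j,k$,
\[
|\langle\Delta_1x,y\rangle|\le2|x||y|,\qquad
\|y\|_\infty^2\le(2m+8)|y|^2,\qquad
|\langle\Delta_1P_jx,P_ky\rangle|\le3(m+4)|x||y|.
\]
\end{lemma}

\begin{proof}
Iterating the identity $2\Delta_l=\Delta_{2l}+\Delta_l^2$ gives
\[
\Delta_1=2^{-m}\Delta_{2^m}+\sum_{i=0}^{m-1}2^{-i-1}\Delta_{2^i}^2.
\]
Summation by parts gives
\[
\sum_{n\le k}(\Delta_l^2x)_ny_n=-\sum_{n\le k-l}(\Delta_lx)_n(\Delta_ly)_{n+l}+\sum_{k-l<n\le k}(\Delta_lx)_ny_n.
\]
The last sum is at most $\sqrt l\,\|\Delta_lx\|_2\|y\|_\infty$ in modulus, and it vanishes for large $k$. Put $\Gamma_k(x,y)=\sum_{n\le k}(\Delta_1x)_ny_n$. The Cauchy--Schwarz inequality yields
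\begin{equation}\label{g1}
|\Gamma_k(x,y)|\le2|x||y|+\sqrt{m/2}\,|x|\,\|y\|_\infty,
\end{equation}
and the second term can be omitted for large $k$. This proves the first estimate.

Since $\frac12y_k^2\le\Gamma_k(y,y)$, inequality \eqref{g1} gives
\[
\|y\|_\infty^2\le4|y|^2+\sqrt{2m}\,|y|\,\|y\|_\infty\le(m+4)|y|^2+\tfrac12\|y\|_\infty^2,
\]
which is the second estimate. Substituting it into \eqref{g1}, we get $|\Gamma_k(x,y)|\le(m+4)|x||y|$. Finally, $\langle\Delta_1P_jx,P_ky\rangle$ equals $\Gamma_k(x,y)$ if $k\le j$, and equals $\Gamma_j(x,y)-x_jy_{j+1}$ if $k>j$. The third estimate follows.
\end{proof}

We identify $\R^N$ with the sequences supported in $\{1,\dots,N\}$, so that $\R^k\subset\R^N$ for $k\le N$. Put $\theta=1-2^{-m}$.

\begin{lemma}\label{Lmod}
Let $n\ge0$ and $N=n+2^m$, and let $A_0=(m+1)P_N\Delta_1$ on $\R^N$. Then $A_0$ is monotone, and $A_0\R^k\subset\R^{k+1}$ for $k<N$. There are a matrix $B_0$, a vector $\bar y\in\R^N$ and a number $0<\sigma\le2(m+1)$ such that, for all $k\le N$ and $y\in\R^N$,
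\[
B_0\R^k\subset\R^k,\qquad\langle B_0y,y\rangle\ge|y|^2,\qquad
(A_0+B_0)\bar y=\sigma e_1,\qquad \bar y_{n+1}\ge\theta^n/4.
\]
\end{lemma}

\begin{proof}
The assertions about $A_0$ follow from its definition and from $\langle\Delta_1y,y\rangle=\frac12\|\Delta_1y\|_2^2$. Define an upper triangular matrix $B_1$ by
\[
(B_1y)_k=2^{-m}y_k+\sum_{i=0}^{m-1}2^{-i}(y_k-y_{k+2^i}),\qquad1\le k\le N.
\]
Then $\langle B_1y,y\rangle=|y|^2$. Let $\bar y_k=\theta^k-\theta^{N+1}>0$ for $1\le k\le N$. For these $k$ and all $l\ge1$ we have $0\le\bar y_k-\bar y_{k+l}\le\theta^k-\theta^{k+l}\le l2^{-m}\theta^k$. Hence
\[
0\le(B_1\bar y)_k\le(m+1)2^{-m}\theta^k.
\]
On the other hand, $(A_0\bar y)_k=-(m+1)2^{-m}\theta^{k-1}$ for $2\le k\le N$. So all coordinates of $(A_0+B_1)\bar y$ after the first are nonpositive, and the first, which we call $\sigma$, lies in $(0,2(m+1)]$. We obtain $B_0$ by adding to $B_1$ the nonnegative diagonal matrix that cancels the coordinates $2,\dots,N$ and leaves the first unchanged. Finally, $\bar y_{n+1}=\theta^{n+1}(1-\theta^{2^m})\ge\theta^n/4$.
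\end{proof}

We now hide the model along a branch of a tree. Let $\mathcal T$ be the set of nonempty finite sequences of positive integers, and let $W=\ell^2(\mathcal T)$, with unit vectors $\delta_\beta$. For $\beta=(\beta_1,\dots,\beta_N)$, define $J_\beta:\R^N\to W$ by $J_\beta e_k=\delta_{(\beta_1,\dots,\beta_k)}$.

Suppose that $\X$ contains $W$, with some equivalent norm, as a complemented subspace. Then elements of both $\X$ and $\X^*$ have $W$-components. For an $\ell^2$-isometry $J:\R^N\to W$, we let its transpose $J^\top$ act on $\X$ and $\X^*$ through these components. Define
\[
\A_Jx=J(A_0J^\top x-\sigma e_1),\qquad
\B_J(Jy)=\{b\in\X^*:\ J^\top b=B_0y\},
\]
and let $\B_J$ be empty outside the range of $J$. The operator $\A_J$ is affine and monotone. The operator $\B_J$ is strongly monotone. It is maximal because its inverse $JB_0^{-1}J^\top$ is monotone, continuous and everywhere defined. The zero of $\A_J+\B_J$ is $z=J\bar y$. We always take $(v_0,b_0)=(0,0)$.

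The next lemma uses the resisting oracle technique of Nemirovsky and Yudin \cite{NY}.

\begin{lemma}\label{Lres}
For every method with $n$ forward steps and every $\delta>0$, there are $\beta$ of length $N=n+2^m$ and an isometry $J$ with the following properties. We have $\|Je_k-J_\beta e_k\|_2\le\delta$ for all $k$, and the output $v$ of the method on $(\A_J,\B_J)$ satisfies $(J^\top v)_{n+1}=0$.
\end{lemma}

\begin{proof}
We choose $\beta_k$ and the columns $f_k=Je_k$ while the method runs. We maintain a finite set $\mathcal F\subset W$ that contains the columns chosen so far. Each new column is a unit vector orthogonal to the current $\mathcal F$. It can be taken within $\delta$ of $\delta_{(\beta_1,\dots,\beta_k,i)}$ for some $i$, because these vectors tend weakly to zero as $i\to\infty$. We then set $\beta_{k+1}=i$.

Suppose that $k$ forward steps have been answered and that $f_1,\dots,f_k$ have been chosen. Let $J_k$ be the corresponding isometry on $\R^k$.

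If the next question asks for $\A x$, we add the $W$-component of $x$ to $\mathcal F$ and choose $f_{k+1}$. Whatever the later columns are, $J^\top x=J_k^\top x\in\R^k$. Hence $A_0J^\top x-\sigma e_1\in\R^{k+1}$, so $\A_Jx$ is already determined. We return it.

If the question asks for $(\mathcal M+\B)^{-1}u$, we apply Lemma \ref{Lsur} in $\R^k$ to find $y\in\R^k$ with
\[
J_k^\top\mathcal M(J_ky)+B_0y=J_k^\top u.
\]
We return $J_ky$, and we add the $W$-component of $b=u-\mathcal M(J_ky)$ to $\mathcal F$. Whatever the later columns are, $J^\top b=J_k^\top b=B_0y$. So $b\in\B_J(Jy)$, and the answer is correct.

When the method stops, at most $n$ columns have been chosen. We add the $W$-component of $v$ to $\mathcal F$ and choose the remaining columns, which include $f_{n+1}$.
\end{proof}

It remains to find one norm on $W$ for which all the branches are well conditioned at the same time. Norms generated by the branches of a tree go back to James \cite{James}.

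\begin{theorem}\label{T3}
There is a separable reflexive Banach space $\X$ with the following property. Let $\kappa\ge128$, $\tau=\frac14$, $L=\kappa\tau$ and $m=\lfloor\sqrt{\kappa/128}\rfloor$. For every method with $n$ forward steps on $\X$, there are an affine $\A$ and a linear relation $\B$ satisfying Assumption \ref{ass} for which the output $v$ obeys
\[
\|v-z\|\ge\frac{(1-2^{-m})^n}{8\kappa}\,\frac R\tau>0.
\]
Consequently, guaranteeing accuracy $\varepsilon$ requires at least $2^{m-1}\log\frac1{8\kappa\varepsilon}$ values of $\A$.
\end{theorem}

\begin{proof}
For each $m\ge1$, let $\X_m$ be $W$ with the norm whose unit ball is the closed convex hull of
\begin{equation}\label{ball}
\{w:\|w\|_2\le\tfrac12\}\ \cup\ \bigcup_{\beta\in\mathcal T}\{J_\beta y:\ |y|\le1\}.
\end{equation}
Then $2^{-m/2}\|w\|_2\le\|w\|\le2\|w\|_2$. Hence $\X=(\sum_m\X_m)_{\ell^2}$ is separable and reflexive. We work in the summand $\X_m$ specified in the statement.

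Let $\beta$ have length $N=n+2^m$. For $\beta'\in\mathcal T$ we have $J_\beta^\top J_{\beta'}y=P_ky$, where $k$ is the length of the common initial segment of $\beta$ and $\beta'$. Thus $J_\beta^\top$ maps each element of \eqref{ball} to a vector $P_ky$ with $k\le N$ and $|y|\le1$. By Lemma \ref{Lest} and convexity, for all $x,x'\in\X$ and $y\in\R^N$,
\[
\|J_\beta y\|\le|y|,\quad
\|J_\beta^\top x\|_\infty\le\sqrt{10m}\,\|x\|,\quad
|\langle A_0J_\beta^\top x,J_\beta^\top x'\rangle|\le30m^2\|x\|\|x'\|.
\]
The norms involved are equivalent to $\ell^2$-norms, with constants that depend only on $m$. So we can fix $\delta=\delta(m,N)$ small enough that the isometry of Lemma \ref{Lres} satisfies
\[
\|Jy\|\le2|y|,\quad
\|J^\top x\|_\infty\le4\sqrt m\,\|x\|,\quad
|\langle A_0J^\top x,J^\top x'\rangle|\le32m^2\|x\|\|x'\|.
\]

By the first inequality, $\B_J$ is $\frac14$-strongly monotone. By the third, $\A_J$ is Lipschitz with constant $32m^2\le L$. The second gives $0<R=\|\A_J0\|\le4\sqrt m\,\sigma\le16m^{3/2}$, and also
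\[
\|v-z\|\ge\frac{|(J^\top v)_{n+1}-\bar y_{n+1}|}{4\sqrt m}
\ge\frac{\theta^n}{16\sqrt m}\ge\frac{\theta^n}{1024m^2}\,\frac R\tau.
\]
Since $1024m^2\le8\kappa$ and $\log(1/\theta)\le2^{1-m}$, the theorem follows.
\end{proof}

In Theorem \ref{T3} the space is fixed first, so the method may use its norm in any way. If the same method must work for all equivalent norms, the lower bound becomes exponential in $\kappa$ itself.

\begin{theorem}\label{T4}
Let $\kappa\ge4$, $\tau=1$, $L=\kappa$ and $m=\lfloor\kappa/2\rfloor-1$. For every method with $n$ forward steps on $\ell^2$, there are an equivalent Hilbertian norm and operators satisfying Assumption \ref{ass} in that norm for which
\[
\|v-z\|\ge\frac{(1-2^{-m})^n}{20\kappa^2}\,\frac R\tau>0.
\]
Hence, among methods that do not depend on the norm, the optimal number of forward steps for accuracy $\varepsilon\le(20\kappa^2)^{-2}$ is $e^{\Theta(\kappa)}\log(1/\varepsilon)$ as $\kappa\to\infty$.
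\end{theorem}

\begin{proof}
Apply Lemma \ref{Lres} with $\X=W$, and put $\|x\|^2=|J^\top x|^2+\|x-JJ^\top x\|_2^2$. Then $\B_J$ is $1$-strongly monotone. By Lemma \ref{Lest}, $\A_J$ is Lipschitz with constant $2(m+1)\le\kappa$, and $\|J^\top x\|_\infty\le\sqrt{10m}\,\|x\|$. Therefore $0<R\le2(m+1)\sqrt{10m}$ and $\|v-z\|\ge\theta^n/(4\sqrt{10m})$. Since $80m(m+1)\le20\kappa^2$, the inequality follows. The matching upper bound is Theorem \ref{T1} combined with Remark \ref{Rem}(ii).
\end{proof}

\subsection{Rate of Convergence of the FRB Method}

We finally show that \eqref{FRB} itself does not achieve a linear rate. For other polynomial rates governed by the behaviour of the kernel near the solution, see \cite{AIMM,KQR}.

\begin{theorem}\label{T5}
Let $g$ be a kernel with $D_g(x,y)\ge\frac\gamma2\|x-y\|^2$, where $\gamma>0$. Fix $L\ge\tau>0$, $0<\mu<\gamma/(2L)$ and $1<p\le2$. The following are equivalent.
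\begin{itemize}
\item[(i)] On each bounded set, $D_g(x,y)\le C\|x-y\|^p$ for some $C$.
\item[(ii)] For each bounded set $S$ there are $C>0$ and $c\in(0,1)$ such that, whenever Assumption \ref{ass} holds and $v_0,v_1,z\in S$, the iterates of \eqref{FRB} satisfy
\[
\min_{1\le k\le n}\|v_k-z\|\le
\begin{cases}
C\,n^{-1/(2-p)},&p<2,\\
C\,c^n(\|v_0-z\|+\|v_1-z\|),&p=2.
\end{cases}
\]
\end{itemize}
If these conditions hold with $p=2$, then $\X$ is isomorphic to a Hilbert space.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Below, $C$ denotes constants that are independent of $n$, of the operators, and of the points chosen in $S$. Following \cite{IRS}, put $\delta=\frac12-\mu L/\gamma>0$ and
\[
s_n=D_g(z,v_n)+\mu\langle\A v_n-\A v_{n-1},z-v_n\rangle+\tfrac12D_g(v_n,v_{n-1}).
\]
Strong monotonicity and the three point identity give \cite[Lemma 4.12]{IRS}
\begin{align*}
s_{n+1}+\mu\tau\|v_{n+1}-z\|^2\le s_n&+\mu\langle\A v_n-\A v_{n-1},v_n-v_{n+1}\rangle\\
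&-\tfrac12D_g(v_n,v_{n-1})-\tfrac12D_g(v_{n+1},v_n).
\end{align*}
Since $\mu|\langle\A x-\A y,x'-y'\rangle|\le(\frac12-\delta)(D_g(x,y)+D_g(x',y'))$, it follows that
\begin{gather}
\mu\tau\|v_{n+1}-z\|^2+\delta D_g(v_{n+1},v_n)\le s_n-s_{n+1},\label{h1}\\
\tfrac12D_g(z,v_n)\le s_n\le\tfrac32D_g(z,v_n)+D_g(v_n,v_{n-1}).\label{h2}
\end{gather}
So $s_n\le s_1\le C$, and the iterates remain in a fixed bounded set. Now (i), \eqref{h1} and \eqref{h2} give $s_{n+1}\le C(s_n-s_{n+1})^{p/2}$. Equivalently,
\[
s_n\ge s_{n+1}(1+C^{-1}s_{n+1}^{a}),\qquad a=(2-p)/p.
\]

If $p=2$, then $s_n$ decays geometrically, and $s_1\le C(\|v_0-z\|+\|v_1-z\|)^2$. This proves (ii) in that case. If $p<2$, then $s_{n+1}^{-a}-s_n^{-a}\ge C^{-1}$ as long as $s_{n+1}>0$, and so $s_n\le Cn^{-1/a}$. Summing \eqref{h1}, we obtain
\[
\frac1n\sum_{k=n+1}^{2n}\|v_k-z\|^2\le Cn^{-1-1/a}=Cn^{-2/(2-p)},
\]
and (ii) follows.

(ii)$\Rightarrow$(i). Let $x\ne z$ lie in $S$, and write $x=z+t_1e$ with $\|e\|=1$ and $t_1>0$. Take $\A=0$ and $\B=\partial f$, where $f(z+te)=\tau t^2/2$ and $f=+\infty$ off this line. Start from $v_0=v_1=x$. Then $v_n=z+t_ne$, where
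\begin{equation}\label{h3}
\phi(t_{n+1})+\mu\tau t_{n+1}=\phi(t_n),\qquad
\phi(t)=\langle\nabla g(z+te)-\nabla g(z),e\rangle.
\end{equation}
The function $\phi$ is continuous and strictly increasing, and $\phi(0)=0$. So $t_n$ decreases to $0$, and $\phi(t_1)=\mu\tau\sum_{n\ge2}t_n$. For $p<2$, condition (ii) bounds this sum by
\[
\int_0^\infty\min\{t_1,Cs^{-1/(2-p)}\}\,ds=C't_1^{p-1}.
\]
For $p=2$ it bounds the sum by $C't_1$. In both cases $D_g(x,z)\le t_1\phi(t_1)\le\mu\tau C't_1^p$.

Finally, suppose that (i) holds with $p=2$. By Alexandrov's theorem, the restriction of $g$ to a finite-dimensional subspace has a second order expansion at some point of the open unit ball. The quadratic term lies between $\frac\gamma2\|\cdot\|^2$ and $C\|\cdot\|^2$, so Lemma \ref{Lkw} applies.
\end{proof}

\begin{remark}
Let $\X=\ell^p$ with $1<p<2$, and let $g=\frac12\|\cdot\|_p^2$. Taking $z=e_1$ and $e=e_2$ in \eqref{h3}, we find $\phi(t)=(1+t^p)^{2/p-1}t^{p-1}$ for $t>0$. Hence $\|v_n-z\|$ has exact order $n^{-1/(2-p)}$ on a single problem. In particular, the linear rate of \cite{HPT} fails under ordinary strong monotonicity. The example applies to any method that reduces to the Bregman proximal point algorithm with a constant parameter when $\A=0$.
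\end{remark}

\section{Application to the Method of Continuity}\label{Se5}

The proof of Lemma \ref{Lkey} uses monotonicity only through \eqref{cont}. Algorithm \ref{A1} therefore turns the a priori estimate of the method of continuity into a linearly convergent iteration, in arbitrary Banach spaces.

\begin{theorem}\label{T6}
Let $\X$ and $\mathbb Y$ be Banach spaces, not necessarily reflexive. Let $\B:\X\to\mathbb Y$ be onto, and let $\A:\X\to\mathbb Y$ be $L$-Lipschitz. Suppose that \eqref{cont} holds with $0<\tau\le L$. Then Algorithm \ref{A1}, with $\B^{-1}$ in place of $T_\eta$, converges to the unique zero $z$ of $\A+\B$ and satisfies \eqref{rate1}.
\end{theorem}

\begin{proof}
By \eqref{cont} with $t=0$, the map $\B^{-1}$ is single-valued and Lipschitz. The proofs of Lemma \ref{Lkey} and of \eqref{e3} apply without change, and they give $\|(\A+\B)v_n\|\le5\cdot2^mR\lambda^n$. By \eqref{cont} with $t=1$, the sequence $\{v_n\}$ is Cauchy. If $z$ is its limit, then $\B v_n\to-\A z$, so $z=\B^{-1}(-\A z)$. Uniqueness and \eqref{rate1} follow from \eqref{cont}.
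\end{proof}

For example, let $\Omega$ be a bounded $C^{2,\alpha}$ domain with $0<\alpha<1$. Let $\mathcal L=\sum a_{ij}\partial_i\partial_j$ be uniformly elliptic, and let $a_{ij},f\in C^{\alpha}(\overline\Omega)$. Take
\[
\X=\{v\in C^{2,\alpha}(\overline\Omega):v|_{\partial\Omega}=0\},\quad
\mathbb Y=C^\alpha(\overline\Omega),\quad \B=\Delta,\quad\A v=\mathcal Lv-\Delta v-f.
\]
The operator $\B$ is onto, and \eqref{cont} follows from the Schauder estimates and the maximum principle \cite[Section 6.3]{GT}. Thus Algorithm \ref{A1} solves the Dirichlet problem $\mathcal Lv=f$ at a linear rate in $C^{2,\alpha}(\overline\Omega)$. Each step solves one Poisson problem, and $\mathcal L$ need not be close to the Laplacian.

\section{Conclusions}\label{Se6}

Strongly monotone inclusions can be solved at a linear rate in every reflexive Banach space, with one forward evaluation and one Bregman resolvent per step. The cost is at most exponential in $\kappa$, and it is polynomial in each superreflexive space. In some separable reflexive space it is superpolynomial for every deterministic method.

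We have determined the order of the exponent only for methods that do not depend on the norm. For methods that may use the norm, the worst case over all reflexive spaces lies between $e^{c\sqrt\kappa}$ and $e^{C\kappa}$, and we have not closed this gap. We do not claim that the powers of $\kappa$ in Theorem \ref{T2} are optimal. It also remains open whether a polynomial cost characterizes superreflexivity.

\end{document}
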